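# The Price of Monitoring in Piecewise Stationary Bandit Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much regret a bandit algorithm must spend on watching for abrupt changes. With $S$ stationary segments, $|\mathcal C|$ contexts, $N_{\rm e}$ probing actions and gaps at most $\bar\Delta$, the Detection Augmented Learning (DAL) theorem of Gerogiannis, Huang, Bose and Veeravalli adds $\tilde{\mathcal O}(\bar\Delta\sqrt{|\mathcal C|N_{\rm e}ST})$ to the regret of a stationary learner. We give a prior-free black-box method that, under the same conditions, replaces this term by $5\sum_k\sqrt{\kappa_kL_k}+o(\sqrt{ST})$. Here $L_k$ is the length of segment $k$, and $\kappa_k$ is the value of a covering program for its instance. The new term saves a factor $\sqrt{|\mathcal C|}$ in contextual bandits and $\sqrt K$ in semi-bandits with actions of size $K$, in addition to all logarithms of $T$. When optimal actions have a margin, the changes may be arbitrarily small and arbitrarily close. An instance-wise lower bound matches the new term up to a constant in contextual and top-$K$ bandits. It matches up to a horizon-free logarithm in every compact class of finite-armed Gaussian bandits.

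## I. Introduction

A recommendation or routing system that has found its best action must keep sampling inferior ones, since any of them may improve unobserved. We study this cost in the following model. In round $t\in[T]$, an agent sees a context $C_t\sim\mathcal P_t$ from a finite set $\mathcal C$ and chooses $A_t\in\mathcal A$. The environment is a vector $\theta_t$ of observable means in a known class $\Theta\subset\mathbb R^{\mathcal J}$, compact in the supremum norm.

Playing $a$ at context $c$ reveals a $\sigma$-sub-Gaussian observation with mean $\theta_{t,j}$ for each $j$ in a finite set $O(c,a)$, where $\sigma>0$. Rounds are independent, while observations within a round may be dependent. Write $\|x\|_U=\max_{j\in U}|x_j|$. The mean reward $f_\theta(c,a)$ is a known function of $\theta$ that satisfies, for some $\lambda\ge1$,
$$|f_\theta(c,a)-f_{\theta'}(c,a)|\le\lambda\|\theta-\theta'\|_{O(c,a)}.$$
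Let $\pi_\theta$ be an optimal policy, and let $g_\theta(c,a)=f_\theta(c,\pi_\theta(c))-f_\theta(c,a)\le\bar\Delta$, with $\bar\Delta\ge1$. The *margin* of $\theta$ is $\Delta_\theta=\inf\{g_\theta(c,a):a\ne\pi_\theta(c)\}$. The dynamic regret is
$$R_T=\mathbb E\sum_{t=1}^Tg_{\theta_t}(C_t,A_t).$$

In contextual bandits (CBs), the coordinates are the context–action pairs. The other settings have a single context. In linear bandits (LBs) with actions spanning $\mathbb R^d$, and in generalized linear, kernelized, Hölder and combinatorial full-bandit models, the coordinates are the actions and $\Theta$ encodes the structure. In combinatorial semi-bandits (CSBs), an action contains at most $K$ of $d$ items, reveals them, and earns their sum. In graph-feedback bandits (GFBs), each of $d$ arms reveals itself and its neighbors in an undirected graph with independence number $\alpha(G)$. We have $\lambda=K$ in CSBs and $\lambda=1$ elsewhere.

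A piecewise stationary (PS) environment consists of $S$ segments, fixed in advance, on which the context and feedback laws are constant. Segment $k$ has length $L_k$ and parameter $\theta^k$.

*Prior-based* methods are tuned with $S$ [2]. *Prior-free* methods are available for multi-armed bandits [3], CBs [4], linear and kernelized bandits [5], CSBs [6], GFBs [7] and, recently, adversarial bandits [8]. Their $\sqrt{ST}$ bounds are worst-case, and do not separate the cost of learning a segment from the cost of noticing that it has ended. For unstructured arms, the second cost is studied in [2], and in [9] for deterministic rewards.

Among black-box methods, MASTER [10] requires an optimistic learner, and an error in its analysis has been reported [11]. The closest work to ours is DAL [1], which probes a covering set of $N_{\rm e}$ actions in round-robin order. It assumes that context probabilities are at least $s$ and that every change moves a probed mean by at least $\Delta_{\rm c}$, for constants $s,\Delta_{\rm c}>0$. With detector windows of order $\log T$, its separation condition gives $L_k=\Omega(\sqrt{T/k}\log^3T)$ for $k<S$. For a learner with a concave, increasing regret bound $R_{\mathcal B}$, the main theorem of [1] is
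$$R_T=\tilde{\mathcal O}\Big(S\,R_{\mathcal B}(T/S)+\bar\Delta\sqrt{|\mathcal C|N_{\rm e}ST}\Big).\tag{1}$$
The second term hides a factor $\log^3T$ and a dependence on $\Delta_{\rm c}$ and $s$. It dominates whenever the learner has logarithmic regret, as standard learners do on fixed finite-action instances.

**Contributions.** We introduce Audit Augmented Learning (AAL) and an instance-dependent *price of monitoring* $\kappa$.

- Under the conditions of (1), AAL keeps the first term with coefficient $1+o(1)$ and replaces the second by $5\sum_k\sqrt{\kappa(\theta^k)L_k}+o(\sqrt{ST})$ (Theorem III.4 and Corollary III.5).
- If every segment has a margin, the first term disappears, and neither separation nor a minimum change size is needed.
- We prove a lower bound at each instance and show that it matches the price (Theorem III.6, Proposition III.7 and Table I).

Several ingredients come from earlier work. Replacing steady sampling by short sequential tests is due to Assaf and Ritov [12]; see also [13]. Randomly timed checks at dyadic scales appear in [3]. Exploration rates based on the time since a restart and on the number of restarts appear in [14] and [15], respectively. Our programs are analogues of the Graves–Lai program [16] and the decision-estimation coefficient [17], and our gap-reweighted linear design follows [17]. The lower bound extends the window argument of [2].

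## II. The AAL Framework

AAL combines audits, a design that says how often to launch each audit, and a stationary learner $\mathcal B$. Its only tuning parameter is a resolution $\omega\in(0,1]$. We put $\rho=\omega^4$.

**Covering Set.** Fix $\mathcal A_{\rm e}\subseteq\mathcal A$ of size $N_{\rm e}$. Let $\|\cdot\|_{\rm cov}$ be the maximum over the coordinates revealed by $\mathcal C\times\mathcal A_{\rm e}$. We require, for some $\Lambda\ge1$,
$$\|\theta-\theta'\|_\infty\le\max\{\Lambda\|\theta-\theta'\|_{\rm cov},\ \rho/4\}\qquad(\theta,\theta'\in\Theta).\tag{2}$$
The covers of [1] for CBs, CSBs and GFBs reveal every coordinate, so $\Lambda=1$. Any spanning set works in linear models, and in generalized linear models whose link has slope bounded above and away from zero. For Hölder or Lipschitz kernel classes, add to the cover of [1] a net on whose cells each function varies by at most $\rho/16$. This gives $\Lambda=2$ and $N_{\rm e}=\mathrm{poly}(1/\omega)$.

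Let $p$ bound both the number of covered coordinates and every $|O(c,a)|$. Set
$$r=\frac{\rho}{12\Lambda},\qquad I=\lceil\log_2T\rceil,\qquad m=I\Big\lceil\frac{2\sigma^2\log(16p)}{r^2}\Big\rceil,\qquad\epsilon=\frac{\omega^6}{6\bar\Delta m}.$$

**Audits.** An audit $q=(c_q,a_q,U_q,\delta_q)$ compares a nonempty set of coordinates $U_q\subseteq O(c_q,a_q)$ with a reference $\hat\theta$ at scale $\delta_q>0$. It plays $a_q$ whenever context $c_q$ occurs, collecting batches of
$$n_q=\lceil32\sigma^2\delta_q^{-2}\log(16|U_q|)\rceil$$
samples. After each batch, it *passes* and stops if the mean $\bar Y$ of all its samples satisfies $\|\bar Y-\hat\theta\|_{U_q}<\delta_q/2$. If it has not passed after $I$ batches, it raises an *alarm*. A *guard* is the audit $(c,a,O(c,a),4r)$ with $(c,a)$ uniform on $\mathcal C\times\mathcal A_{\rm e}$.

**Audit Design.** We choose launch rates so that each change is detected at a rate proportional to the harm it does. The regret accumulated before detection then has the same bound for all changes.

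**Definition II.1.** Let $\omega\in[0,1]$ and $\rho=\omega^4$. An *$\omega$-design* for $\theta$ gives each context $c$ finitely supported weights $w_c(q)\ge0$ on audits with $\delta_q\ge\rho$, such that
$$\sum_qw_c(q)\,\mathbf 1\{\|\theta'-\theta\|_{U_q}\ge\delta_q\}\ \ge\ g_{\theta'}(c,a)\tag{3}$$
whenever $\theta'\in\Theta$, $\|\theta'-\theta\|_{\rm cov}\ge\omega$ and $g_\theta(c,a)\le2\lambda\rho$. Its *price* is
$$\max_c\sum_qw_c(q)\,n_q\,\big(g_\theta(c_q,a_q)+\lambda\omega^3\big).$$
The *price of monitoring* $\kappa_\omega(\theta)$ is $\omega$ plus the infimum of these prices.

**Algorithm 1: Audit Augmented Learning.** For epochs $e=1,2,\ldots$:

1. *Calibrate.* For each $(c,a)\in\mathcal C\times\mathcal A_{\rm e}$ in turn, play $a$ until it has $4m$ samples at context $c$. Estimate each covered coordinate from the first pair that reveals it. Let $\hat\theta\in\Theta$ be closest to these estimates in $\|\cdot\|_{\rm cov}$.
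2. *Design.* Let $\hat\kappa=\inf\{\kappa_\omega(\vartheta):\vartheta\in\Theta,\ \|\vartheta-\hat\theta\|_{\rm cov}\le3r\}$. Choose such a $\vartheta$ and an $\omega$-design $w$ for it with price at most $\hat\kappa$. Call the epoch *committed* if $\Delta_\vartheta\ge2\lambda\Lambda\omega$. Start a fresh copy of $\mathcal B$.
3. For *steps* $u=1,2,\ldots$, with $t$ the current round:
   - Play $\pi_\vartheta(C_t)$ if committed. Otherwise run $\mathcal B$ for one round.
   - *Flag* the step if $g_\vartheta(C_t,A_t)>2\lambda\rho$. Set
   $$\phi_t=u^{-1/2}+\sqrt{e/T}+\mathbf 1\{\text{flagged}\},\qquad\gamma_t=\sqrt{\hat\kappa u}+2\hat\kappa/\omega^3.$$
   - Launch at most one audit: a guard with probability $\epsilon\phi_t$, or the designed audit $q$ with probability $w_{C_t}(q)/\gamma_t$.
   - Run that audit to completion from round $t+1$, playing $\pi_\vartheta$ at the other contexts. An alarm ends the epoch.

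Since $\sum_qw_c(q)\le\hat\kappa/\omega^3$ and $\epsilon\phi_t\le1/2$, the launch probabilities sum to at most one.

**Bandit Algorithm.** The learner sees only its own rounds, and AAL needs no bound on its regret. After a change, a black-box learner may behave arbitrarily, and the flags control this. Before a change, a flagged step incurs regret that pays for the extra guards. After a change, repeated flags quickly cause an alarm. The design therefore only has to protect actions that looked nearly optimal.

## III. Theoretical Insights

### A. On Effective Audits

We first bound the price. All proofs are in the Appendix.

**Proposition III.1.** *(a) For $\omega>0$ and every $\theta$,*
$$\kappa_\omega(\theta)=\mathcal O\big(\bar\Delta(\bar\Delta+\lambda\omega^3)|\mathcal C|N_{\rm e}(1+\sigma^2\omega^{-2}\log2p)\big).$$
*(b) If $\Delta_\theta>0$, then $\kappa_0(\theta)\le\kappa_\omega(\theta)$ for $\omega\le\Delta_\theta/(2\lambda\Lambda)$, and $\kappa_\omega(\theta)\to\kappa_0(\theta)<\infty$ as $\omega\to0$.*

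Part (a) uses uniform probing of the cover and recovers the coefficient in (1). Better designs are often much cheaper.

**Proposition III.2.** *Let all coordinates lie in $[-1,1]$. There is $\omega_0$, inverse polynomial in $d$, $|\mathcal C|$ and $N_{\rm e}$, such that for $0<\omega\le\omega_0$ and every $\theta$,*
$$\kappa_\omega(\theta)=\begin{cases}\mathcal O(|\mathcal A|)&\text{in CBs},\\ \mathcal O(d)&\text{in top-}K\text{ CSBs},\\ \mathcal O(Kd)&\text{in general CSBs},\\ \mathcal O(\alpha(G)\log2d)&\text{in GFBs},\\ \mathcal O(d\log(2/\omega))&\text{in LBs}.\end{cases}$$
*If $\Delta_\theta>0$, the first four bounds also hold for $\kappa_0(\theta)$, and $\kappa_0(\theta)=\mathcal O(d\log(4d/\Delta_\theta))$ in LBs. The constants depend only on $\sigma$.*

These designs are explicit. To use one, take $\vartheta=\hat\theta$ in Algorithm 1 and let $\hat\kappa$ be the displayed bound. Theorem III.4 then holds with that bound in place of $\kappa_\omega$, by the same proof.

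### B. On Regret in Piecewise Stationary Environments

Let $H=\Gamma\log^2T$, where $\Gamma$ is a sufficiently large fixed polynomial in $1/\omega$, $\Lambda$, $\lambda$, $\sigma$, $\bar\Delta$, $N_{\rm e}$ and $\log p$. Let $R_{\mathcal B,k}(n)$ be the expected regret of $\mathcal B$ over $n$ rounds of the stationary environment of segment $k$.

**Assumption III.3.** For every $k<S$, $\ \|\theta^{k+1}-\theta^k\|_{\rm cov}\ge2\omega$ and $L_k\ge H\sqrt{T/k}$.

**Theorem III.4.** *Let $T\ge4$, let (2) hold, and let $\mathcal P_t(c)\ge\omega$ for all $t,c$. Put $\mathcal K=\{k:\Delta_{\theta^k}<4\lambda\Lambda\omega\}$. If Assumption III.3 holds, or if $\mathcal K=\emptyset$, then AAL satisfies*
$$R_T\le(1+\omega)\sum_{k\in\mathcal K}R_{\mathcal B,k}(L_k)+5\sum_{k=1}^S\sqrt{\kappa_\omega(\theta^k)L_k}+\omega\sqrt{ST}+SH.$$

**Prior-Free Tuning.** AAL uses the horizon, the noise bound and the class $\Theta$. A slowly vanishing $\omega$ requires no knowledge of the changes, margins or context probabilities.

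**Corollary III.5.** *Fix one of the settings above and a lower bound $s>0$ on the context probabilities. Take $\omega=1/\log\log T$ and let $T\to\infty$.*

*(a) Under the conditions of (1),*
$$R_T\le(1+o(1))\,S\,R_{\mathcal B}(T/S)+5\sum_k\sqrt{\kappa_\omega(\theta^k)L_k}+o(\sqrt{ST}).$$

*(b) Suppose the $\theta^k$ come from a fixed finite set of parameters with positive margins, and $S\le T/\log^5T$. Then, for arbitrary change-points,*
$$R_T\le5\sum_k\sqrt{\kappa_0(\theta^k)L_k}+o(\sqrt{ST}).$$

By Proposition III.1(a), part (a) implies (1) in every setting, with a power of $\log\log T$ in place of $\log^3T$. Table I shows the further gains. They are consistent with minimax lower bounds, which use margins that shrink with $T$ and are accounted for by the learner's term.

**Table I.** Each entry $x$ stands for a term of order $\sqrt{xST}$. The first two numerical columns hide powers of $\log T$, and the last two do not. A dagger marks a lower bound at one instance. The other lower bounds hold at every instance covered by Proposition III.7(b).

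| Setting | Existing prior-free regret | Second term of (1) | Price $\kappa_0$ | Lower bound |
|---|---|---|---|---|
| CBs (all policies) | $\lvert\mathcal C\rvert\lvert\mathcal A\rvert$ [4] | $\lvert\mathcal C\rvert\lvert\mathcal A\rvert$ | $\lvert\mathcal A\rvert$ | $\lvert\mathcal A\rvert-1$ |
| CSBs (top-$K$) | $K^2d$ [6] | $Kd$ | $d$ | $d-K$ |
| CSBs (general) | $K^2d$ [6] | $K^2d$ | $Kd$ | $K(d-K)^\dagger$ |
| GFBs | clique-partition number [7] | $\alpha(G)$ | $\alpha(G)\log 2d$ | $(\alpha(G)-1)^\dagger$ |
| LBs | $d\min\{d,\log\lvert\mathcal A\rvert\}$ [5] | $d$ | $d\log(4d/\Delta_\theta)$ | $d-1$ |

### C. On Instance-Optimality

Let $\mathcal A$ be finite, and let the feedback consist of independent Gaussian observations with variance $\sigma^2$. Fix a context law $\mathcal P$ with full support and a parameter $\theta$ with $\Delta_\theta>0$. The harm and the information of an alternative $\theta'$ are
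$$G_{\theta'}=\sum_c\mathcal P(c)\,g_{\theta'}(c,\pi_\theta(c)),\qquad h_{\theta'}(c,a)=\min\Big\{1,\ \sigma^{-2}\!\!\sum_{j\in O(c,a)}\!(\theta'_j-\theta_j)^2\Big\}.$$
Taking the supremum over finitely supported $\mu\ge0$ on $\Theta$, define
$$\underline\kappa(\theta)=\sup\Big\{\sum_{\theta'}\mu_{\theta'}G_{\theta'}:\ \sum_{\theta'}\mu_{\theta'}h_{\theta'}(c,a)\le g_\theta(c,a)\ \text{ for all }c,a\Big\}.\tag{4}$$
This value is finite, because a harmful alternative moves some mean reward by more than $\Delta_\theta/2$.

**Theorem III.6.** *There are a finite set $\Theta_0\subseteq\Theta$ and a number $n_*$ with the following property. For all $N\ge2$, $T\ge Nn_*$ and every algorithm, even one that knows $\theta$ and $N$, some PS environment that starts at $\theta$, stays in $\Theta_0$ and has at most $N$ changes gives*
$$R_T\ge\tfrac1{64}\sqrt{\underline\kappa(\theta)NT}.$$
*The environment can be chosen to satisfy either of these conditions:*

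1. *Every segment has length at least $T/(2N)$.*
2. *The parameter equals $\theta$ in all but $\mathcal O(\sqrt{NT})$ rounds.*

For large $T$, the first choice meets the conditions of (1) whenever $N\le\sqrt T/\log^4T$. On environments of the second kind, Corollary III.5(b) gives regret at most $(5\sqrt{\kappa_0(\theta)}+o(1))\sqrt{(N+1)T}$. It remains to compare the two coefficients at the same $\theta$.

**Proposition III.7.** *(a) With one context and only the played action's reward observed, for every compact $\Theta$,*
$$\kappa_0(\theta)=\mathcal O\Big(\underline\kappa(\theta)\log\frac{2|\mathcal A|(\bar\Delta+\sigma)}{\Delta_\theta}\Big).$$

*(b) Let $\Theta$ be the full class of its setting with coordinates in $[-1,1]$, and let $\|\theta\|_\infty\le1/5$. Then $4\underline\kappa(\theta)/\sigma^2$ is at least $|\mathcal A|-1$ in CBs, $d-K$ in top-$K$ CSBs, and $d-1$ in LBs.*

*(c) Every graph has a GFB instance with $\underline\kappa\ge\sigma^2(\alpha(G)-1)/4$. If $K$ divides $d$, some CSB instance has $\underline\kappa\ge K(d-K)/25$.*

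In particular, for fixed $\sigma$, AAL is asymptotically optimal up to a constant at each instance in (b) for CBs, and for top-$K$ CSBs with $K\le d/2$.

## IV. Summary and Outlook

We replaced the exploration term of the DAL theorem by an instance-dependent price, while keeping the stationary learner a black box. The price is attained without knowledge of the changes, and the lower bound shows that it is necessary up to the factors above.

Several questions remain. The upper and lower coefficients can differ by a logarithm for general scalar feedback, and we match them only in the stated cases for contexts and vector feedback. The polynomial $\Gamma$ has high degree, so the gains concern long segments, and we make no empirical claim. Computing the best design for a general class, and extending the price to drifting environments, are also open.

## Appendix: Theoretical Results

We use the Kiefer–Wolfowitz theorem [18] in the following form. For a compact set $\{z_a\}$ spanning $\mathbb R^d$, there is a finitely supported distribution $\nu$ such that $V=\sum_a\nu_az_az_a^\top$ is invertible and $z_a^\top V^{-1}z_a\le d$ for all $a$, with equality on the support of $\nu$.

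### A. Proof of Proposition III.1

(a) For every context, put weight $\bar\Delta$ on each *cover audit* $(c,a,O(c,a),\omega)$ with $(c,a)\in\mathcal C\times\mathcal A_{\rm e}$. Every $\theta'$ in (3) activates at least one of them. This is therefore a design, and its price has the stated order.

(b) Let $\omega\le\Delta_\theta/(2\lambda\Lambda)$. If $\|\theta'-\theta\|_{\rm cov}<\omega$, then by (2) each mean reward moves by at most $\Delta_\theta/2$, and $\pi_\theta$ stays optimal. Hence every $\omega$-design is a $0$-design, and $\kappa_0\le\kappa_\omega<\infty$.

Conversely, a $0$-design is an $\omega$-design once $\rho$ is below its smallest scale and $2\lambda\rho<\Delta_\theta$. Its price is continuous in $\omega$, so $\limsup_{\omega\to0}\kappa_\omega\le\kappa_0$. ∎

### B. Proof of Proposition III.2

Fix $\theta$ and a context, which we suppress. Put $g=g_\theta$, $\tau=2\lambda\omega^3$ and $b(a)=g(a)+\tau$. For $\theta'\in\Theta$, put
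$$x_j=\theta'_j-\theta_j,\qquad x(a)=f_{\theta'}(a)-f_\theta(a),\qquad E=\sup_a\big(|x(a)|-b(a)\big)_+.$$
If $g(a_0)\le2\lambda\rho\le\tau$ and $a$ is optimal for $\theta'$, then
$$g_{\theta'}(a_0)=x(a)-x(a_0)-g(a)+g(a_0)\le2E+4\tau.$$

It thus suffices to find weights for which the left side of (3) is at least $E-\mathcal O(\omega^3)$. Doubling them and adding weight $\mathcal O(\omega^3)$ to every cover audit gives a design. The added price is $\omega$ times a polynomial in $d$, $|\mathcal C|$ and $N_{\rm e}$, hence at most one for $\omega\le\omega_0$. All scales used below are at least $\rho$.

A *ladder* on $(a,U)$ from $\beta$ gives weight $2\delta$ to each scale $\delta=2^i\beta\le2$, $i\ge0$. Its largest active scale contributes at least $(\|x\|_U-\beta)_+$ to (3). Summing a geometric series, its price is $\mathcal O(b(a)\log(2|U|)/\beta)$.

*CBs.* Use a ladder from $b(a)$ on each action. Each costs $\mathcal O(1)$.

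*GFBs.* Build a maximal independent set greedily, in order of increasing gap. Every arm $j$ is then observed by a member $a$ with $b(a)\le b(j)$. Use a ladder on $(a,O(a))$ from $b(a)$ for each member. Each costs $\mathcal O(\log2d)$.

*General CSBs.* Discard items that belong to no action. Audit item $j$ through an action attaining $g_j=\min_{a\ni j}g(a)$, and put $b_j=g_j+\tau$. Since
$$|x(a)|-b(a)\le\sum_{j\in a}(|x_j|-b_j/K),$$
ladders from $b_j/K$ suffice. Each costs $\mathcal O(K)$.

*Top-$K$ CSBs.* Let $a^*$ be optimal, and pair the items of $a\setminus a^*$ with those of $a^*\setminus a$. Then $g(a)$ is the sum of the gaps of the corresponding single swaps, so
$$\sum_{j\in a}g_j\le g(a).\tag{5}$$
Hence $|x(a)|-b(a)\le\sum_{j\in a}(|x_j|-b_j)+K\tau$. Ladders from $b_j$ suffice, and each costs $\mathcal O(1)$.

*LBs.* Let $Z=\sup_ax(a)^2/b(a)$, so that $E\le\sup_{b>0}(\sqrt{Zb}-b)=Z/4$. Apply Kiefer–Wolfowitz to $z_a=a/\sqrt{b(a)}$. By Cauchy–Schwarz,
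$$Z\le d\sum_a\nu_a\frac{x(a)^2}{b(a)}\le d\tau+d\sum_a\nu_a\frac{x(a)^2}{b(a)}\mathbf 1\{|x(a)|\ge\tau\}.$$
Give action $a$ weight $d\nu_a\delta^2/b(a)$ at each scale $\delta=2^i\tau\le2$. The active weight is at least $(Z-d\tau)/4$. Each of the $\mathcal O(\log(2/\omega))$ scales costs $\mathcal O(d)$.

The bounds on $\kappa_0$ follow from Proposition III.1(b). For LBs, note that $\kappa_0$ does not depend on the cover. A basis of maximum volume has $\Lambda=d$ by Cramer's rule, and we take $\omega=\min\{\omega_0,\Delta_\theta/(2d)\}$. ∎

### C. Proof of Theorem III.4

We first prove a bound for every PS environment, leaving one term $R^\circ$ unestimated. The two alternative hypotheses enter only in the last part. The polynomial $\Gamma$ may grow from line to line. We have $|\mathcal C|\le1/\omega$, and $\hat\kappa\le\Gamma$ by Proposition III.1(a). In particular, step $u$ launches a designed audit with probability at most $\Gamma u^{-1/2}$.

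• *A single audit.* Consider an unending stationary environment with parameter $\theta$, and draw all $I$ batches in advance. The mean of the first $i$ batches satisfies
$$\mathbb P\big(\|\bar Y-\theta\|_{U_q}\ge\delta_q/4\big)\le2|U_q|(16|U_q|)^{-i}\le8^{-i}.$$
This has two consequences.

**(A1)** If $\|\theta-\hat\theta\|_{U_q}\le\delta_q/4$, the audit takes at most $8n_q/7$ samples in expectation and alarms with probability at most $8^{-I}\le T^{-3}$.

**(A2)** If $\|\theta-\hat\theta\|_{U_q}\ge3\delta_q/4$, it alarms with probability at least $1-\sum_{i\ge1}8^{-i}=6/7$.

Similarly, the calibration estimates are within $r/2$ of $\theta$ except with probability $T^{-3}$. In that case $\|\hat\theta-\theta\|_{\rm cov}\le r$.

Every audit takes at most $m$ samples. Put $D=\lceil8m/\omega\rceil\le\Gamma\log T$. In any environment, collecting $m$ samples at a given context takes at most $m/\omega\le D$ rounds in expectation. By the Chernoff bound, it takes more than $D$ rounds with probability at most $e^{-3m}\le T^{-3}$.

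• *The number of epochs.* A calibration completed inside one segment $k$ *errs* if $\|\hat\theta-\theta^k\|_{\rm cov}>r$. An audit completed inside segment $k$ *errs* if it alarms although $\|\hat\theta-\theta^k\|_{\rm cov}\le r$. Under the latter inequality, (A1) applies to guards and, by (2), to designed audits.

At most $T$ calibrations and audits start, and each errs with conditional probability at most $T^{-3}$. So the event $\mathcal G$ of no error has $\mathbb P(\mathcal G^c)\le T^{-2}$. On $\mathcal G$, no epoch starts and alarms in the same segment. Each segment then contains at most one epoch start and meets at most two epochs. The number $M$ of epochs therefore satisfies $\mathbb EM\le2S$.

• *Classifying steps.* We index steps by their round $t$, and write $u_t$ and $e_t$ for the counters. A step is a *boundary* step if rounds $t,\ldots,t+D$ do not all lie in one segment. There are at most $SD$ of these. Any other step is *near* if $\|\theta_t-\hat\theta\|_{\rm cov}\le3r$, and *far* otherwise. Separately, a step is *distant* if $\|\theta_t-\vartheta\|_{\rm cov}\ge\omega$. Let $R^\circ$ be the expected regret in steps that are not distant.

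By (2), $\|\vartheta-\hat\theta\|_\infty\le\rho/4$. At a near step, also $\|\theta_t-\hat\theta\|_\infty\le\rho/4$. Hence a near step is not distant, (A1) applies to its designed audits, and
$$|g_{\theta_t}-g_\vartheta|\le\lambda\rho,\qquad\hat\kappa\le\kappa_\omega(\theta_t).\tag{6}$$

• *Detection rates.* Let $Z_t$ indicate that step $t$ launches an audit that alarms. Let $z_t$ be its conditional expectation given the history through round $t$, before the launch decision. This history determines the class of the step, $\phi_t$ and $\gamma_t$. In each epoch, only the last step can have $Z_t=1$.

An audit launched at a non-boundary step agrees with its run in the stationary continuation, except with probability $T^{-3}$. When (A2) applies, it therefore alarms with probability at least $6/7-T^{-3}\ge5/6$.

At a far step, (A2) applies to some guard. With $Q=6|\mathcal C|N_{\rm e}/(5\epsilon)\le\Gamma\log T$, this gives
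$$\phi_t\le Qz_t\qquad\text{at far steps.}\tag{7}$$
If a designed audit has $\|\theta_t-\vartheta\|_{U_q}\ge\delta_q$, then $\|\theta_t-\hat\theta\|_{U_q}\ge\delta_q-\rho/4\ge3\delta_q/4$. Thus (3) gives
$$g_{\theta_t}(C_t,A_t)\le\tfrac65\gamma_tz_t\qquad\text{at distant, unflagged, non-boundary steps.}\tag{8}$$

Define
$$X=\sum_{t\text{ near}}\sqrt{\hat\kappa/u_t},\qquad Y=\sum_{t\text{ far or boundary}}\phi_t.$$
By (7) and $\mathbb E\sum_tz_t=\mathbb E\sum_tZ_t\le\mathbb EM$,
$$\mathbb EY\le2QS+3SD\le\Gamma S\log T.\tag{9}$$
Any $L$ steps of one epoch have $\sum u_t^{-1/2}\le2\sqrt L$. On $\mathcal G$ each segment meets at most two epochs, and $X\le\Gamma T$ always. With (6), we obtain
$$\mathbb EX\le2\sqrt2\sum_k\sqrt{\kappa_\omega(\theta^k)L_k}+\Gamma.\tag{10}$$

• *Regret of calibrations.* This is at most $4\bar\Delta|\mathcal C|N_{\rm e}D\,\mathbb EM\le\Gamma S\log T$.

• *Regret of guards.* Step $t$ contributes at most $\epsilon\phi_t\bar\Delta m/\omega=\omega^5\phi_t/6$ in conditional expectation. By Cauchy–Schwarz, $\sum_t(u_t^{-1/2}+\sqrt{e_t/T})\le3\sqrt{MT}$. By (6), a flagged near step has regret at least $\rho=\omega^4$, and this regret is counted in $R^\circ$. All other flags are counted in $Y$. Guards therefore cost at most
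$$\omega\sqrt{ST}+\omega R^\circ+\mathbb EY.$$

• *Regret of designed audits.* Consider an audit $q$ launched at a near step. In the stationary continuation, each sample takes at most $1/\omega$ rounds in expectation, and the waiting rounds play $\pi_\vartheta$. By (6) and (A1), its expected regret there is at most
$$\tfrac87n_q\big(g_\vartheta(c_q,a_q)+\lambda\rho/\omega\big).$$
Leaving the segment adds at most $\bar\Delta T\cdot T^{-3}$. Averaging over the launch, the step contributes at most
$$\tfrac87\hat\kappa/\gamma_t+\bar\Delta T^{-2}\le\tfrac87\sqrt{\hat\kappa/u_t}+\bar\Delta T^{-2}.$$
Any other step contributes at most $\Gamma u_t^{-1/2}\bar\Delta D$. The total is at most $\frac87\mathbb EX+\Gamma D\,\mathbb EY+\bar\Delta$.

• *Regret of distant steps.* Those that are boundary steps or flagged cost at most $\bar\Delta(SD+\mathbb EY)$. By (8), the rest cost at most $\frac65\mathbb E\sum_t\gamma_tZ_t$.

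An epoch with $U$ steps contributes at most $\sqrt{\hat\kappa U}+\Gamma$ to this sum. Since $\sqrt U\le1+\frac12\sum_{u\le U}u^{-1/2}$,
$$\sum_t\gamma_tZ_t\le\tfrac12X+\Gamma(Y+M).$$

Every round belongs to a calibration, an audit or a step. Add the bounds above and apply (9) and (10). Since $(\frac87+\frac35)2\sqrt2<5$,
$$R_T\le(1+\omega)R^\circ+5\sum_k\sqrt{\kappa_\omega(\theta^k)L_k}+\omega\sqrt{ST}+\Gamma S\log^2T.\tag{11}$$

• *Bounding $R^\circ$ when $\mathcal K=\emptyset$.* At a non-distant step, (2) gives $|f_{\theta_t}-f_\vartheta|\le\lambda\Lambda\omega$. If the epoch is committed, $\pi_\vartheta$ is then optimal for $\theta_t$. If the step lies in a segment outside $\mathcal K$, the same inequality gives $\Delta_\vartheta\ge2\lambda\Lambda\omega$, so the epoch is committed.

Thus only uncommitted steps in segments of $\mathcal K$ contribute to $R^\circ$. If $\mathcal K=\emptyset$, then $R^\circ=0$.

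• *Bounding $R^\circ$ under Assumption III.3.* Call epoch $k$ *regular* if its calibration lies inside segment $k$ and does not err. In that case $\|\theta^k-\vartheta\|_{\rm cov}\le4r\le\omega$. So all its steps in segment $k+1$ are distant, and $\|\theta^{k+1}-\hat\theta\|_{\rm cov}>3r$.

Let epoch $k\le S-2$ be regular, and continue segment $k+1$ forever. Then (7) holds at each of the epoch's steps in that segment. From any time in the segment, the expected sum of $\phi_t$ over the epoch's remaining steps is therefore at most $Q$.

A step and the audit it may launch last, in expectation, at most $1+\Gamma D\phi_t\le(\sqrt{T/k}+\Gamma D)\phi_t$ rounds. The assumption gives $T\ge\sum_{j\le k}L_j\ge H\sqrt{kT}$, so $\sqrt{T/k}\ge\log T$. From any history, the expected remaining length of the epoch is thus at most
$$D+Q\big(\sqrt{T/k}+\Gamma D\big)\le\Gamma\sqrt{T/k}\,\log T.$$

Apply Markov's inequality to $2I$ consecutive periods of twice this length. Except with probability $T^{-2}$, the epoch ends within $\Gamma\sqrt{T/k}\log^2T$ rounds of the change. A calibration lasts at most $4|\mathcal C|N_{\rm e}D$ rounds, except with probability $\Gamma T^{-3}$. For a sufficiently large polynomial in $H$, these two periods together fit in segment $k+1$, and the first calibration fits in segment $1$.

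On $\mathcal G$, a regular epoch $k$ does not end in segment $k$. By induction, except with probability $\Gamma ST^{-2}$, the following all hold:

- Epochs $1,\ldots,S-1$ are regular.
- Epoch $k$ meets only segments $k$ and $k+1$.
- Epoch $S$ is regular if it has any steps, and there is no later epoch.

On this event, every non-distant step belongs to a regular epoch $k$ and lies in segment $k$.

Regularity is decided before the epoch's first step. Whether a round is a step is decided before its context is drawn. Hence, conditionally on the calibration, the steps of an uncommitted regular epoch $k$ in segment $k$ form a prefix of a fresh stationary run of $\mathcal B$ with $L_k$ rounds. Gaps are nonnegative, so their expected regret is at most $R_{\mathcal B,k}(L_k)$. Therefore
$$R^\circ\le\sum_{k\in\mathcal K}R_{\mathcal B,k}(L_k)+\Gamma S,$$
and (11) completes the proof. ∎

### D. Proof of Corollary III.5

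For large $T$ we have $\omega\le s$, and $H$ is at most $\log^2T$ times a power of $\log\log T$.

(a) Eventually $2\omega\le\Delta_{\rm c}$, and $H=o(\log^3T)$. So the conditions of (1) imply Assumption III.3. Summing the separation condition over segments gives $\sqrt{T/S}=\Omega(\log^3T)$, whence $SH=o(\sqrt{ST})$. Jensen's inequality gives $\sum_kR_{\mathcal B}(L_k)\le SR_{\mathcal B}(T/S)$.

(b) Eventually $\mathcal K=\emptyset$, and the bound on $S$ gives $SH=o(\sqrt{ST})$. By Proposition III.1(b), $\kappa_\omega\to\kappa_0$ uniformly on the finite set. Finally, $\sum_k\sqrt{L_k}\le\sqrt{ST}$. ∎

### E. Proof of Theorem III.6

Assume $\underline\kappa(\theta)>0$, since otherwise the stationary environment suffices. Choose a feasible point of (4) with value $\kappa'\ge\frac34\underline\kappa(\theta)$, supported on alternatives $\theta'_i$ with weights $\mu_i>0$ and harms $G_i>0$. Write $h_i=h_{\theta'_i}$. These alternatives and $\theta$ form $\Theta_0$.

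Use $B=\lfloor N/2\rfloor$ blocks of length $3n$, where $n=\lfloor T/(3B)\rfloor$. Leftover rounds keep the last parameter. Put $\gamma=\sqrt{\kappa'n}/4$. We fix the environment block by block so that each block has expected regret at least $\gamma/4$. Later choices do not affect earlier regret.

Let $\mathbb P_0$ be the law when $\theta$ holds throughout the current block. If the expected regret in its middle third is at least $\gamma/4$, keep $\theta$. Otherwise, the constraint in (4) gives $\sum_i\mu_i\mathbb E_0\sum_th_i(C_t,A_t)<\gamma/4$, with $t$ ranging over the middle third. So some $i$ has
$$\mathbb E_0\sum_th_i(C_t,A_t)\le\frac{\gamma G_i}{4\kappa'}.$$
Also, the expected number of *deviations* $A_t\ne\pi_\theta(C_t)$ there is at most $\gamma/(4\Delta_\theta)$.

For large $n$, the middle third contains at least $nG_i/(2\gamma)$ disjoint windows of length $\lceil\gamma/G_i\rceil$. For each of the two expectations, fewer than half of the windows exceed twice the average. Hence some window $W$, with $V_W$ deviations, satisfies
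$$\mathbb E_0\sum_{t\in W}h_i(C_t,A_t)\le\frac1{16},\qquad\mathbb E_0V_W\le\frac{\kappa'}{16\Delta_\theta G_i}.$$

Let $\mathbb P_1$ be the law when the parameter changes to $\theta'_i$ at the start of $W$. Stop the history at the end of $W$, or earlier upon choosing, in $W$, a pair with $h_i=1$, before its feedback is seen. Under $\mathbb P_0$, early stopping has probability at most $1/16$. Each earlier round in $W$ has Kullback–Leibler divergence $h_i/2$. By the chain rule and Pinsker's inequality, the stopped laws are within $1/8$ in total variation.

Let $F$ be the event that there is no early stop and $\sum_{t\in W}g_{\theta'_i}(C_t,A_t)\ge\gamma/2$. It is determined by the stopped history. We have
$$\sum_{t\in W}g_{\theta'_i}(C_t,A_t)\ge\sum_{t\in W}g_{\theta'_i}(C_t,\pi_\theta(C_t))-\bar\Delta V_W.$$
The sum on the right has bounded i.i.d. terms and mean at least $\gamma$, while $\mathbb E_0V_W$ is bounded independently of $n$. Hoeffding's and Markov's inequalities give $\mathbb P_0(F)\ge7/8$ for large $n$, uniformly over algorithms. Thus $\mathbb P_1(F)\ge3/4$, and the change causes expected regret at least $\gamma/4$ in $W$.

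Return to $\theta$ at the end of the block to obtain condition 1, or at the end of $W$ to obtain condition 2. There are at most $2B\le N$ changes. Since $n\ge T/(4B)$ and $B\ge N/3$,
$$R_T\ge\frac{B\gamma}4\ge\frac{\sqrt{\kappa'BT}}{32}\ge\frac{\sqrt{\underline\kappa(\theta)NT}}{64}.\qquad∎$$

### F. Proof of Proposition III.7

Write $g=g_\theta$, $\Delta=\Delta_\theta$ and $\underline\kappa=\underline\kappa(\theta)$. With one context, let $a^*$ be the optimal action.

(a) Let $\Theta'=\{\theta'\in\Theta:\theta'_{a^*}=\theta_{a^*}\}$. For each finite subset of $\Theta'$, linear programming duality in (4) gives $v_a\ge0$, $a\ne a^*$, with
$$\sum_av_ag(a)\le\underline\kappa,\qquad\sum_av_ah_{\theta'}(a)\ge G_{\theta'}\ \text{ on that subset}.$$
The first inequality defines a compact set of vectors. So a single $v$ works for all of $\Theta'$.

Fix $\xi>0$. The set of $\theta'\in\Theta$ with $\sum_av_ah_{\theta'}(a)\le G_{\theta'}-\xi$ is compact and disjoint from $\Theta'$. On it, $|\theta'_{a^*}-\theta_{a^*}|\ge\zeta$ for some $\zeta>0$. An audit of $a^*$ at scale $\zeta$ with weight $\bar\Delta$ satisfies (3) on this set at price zero.

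For the remaining $\theta'$, use the following bound, valid for any integer $J\ge0$:
$$h_{\theta'}(a)\le4^{-J}+\sum_{i=0}^J4^{1-i}\,\mathbf 1\{|\theta'_a-\theta_a|\ge\sigma2^{-i}\}.$$
Give action $a$ weight $4^{1-i}v_a$ at scale $\sigma2^{-i}$. These audits have price $\mathcal O((J+1)\underline\kappa)$, and they fall short of (3) by at most $\xi+4^{-J}\underline\kappa/\Delta$.

Whenever $G_{\theta'}>0$, some action has moved by more than $\Delta/2$. Putting the shortfall as a weight on every action at scale $\Delta/2$ therefore completes a $0$-design. The added price is
$$\mathcal O\big((\xi+4^{-J}\underline\kappa/\Delta)\,|\mathcal A|\,\bar\Delta\,(1+\sigma^2/\Delta^2)\big).$$
Take $J=\lceil\log_4(|\mathcal A|(\bar\Delta/\Delta)(1+\sigma^2/\Delta^2))\rceil$ and let $\xi\to0$.

(b) Every alternative below moves each coordinate by at most $4/5$, so it lies in $\Theta$.

In CBs, raise one suboptimal pair $(c,a)$ by $2g(c,a)$, with weight $\mu=\sigma^2/(4g(c,a))$. Then $\mu h\le g(c,a)$ at that pair, $h=0$ elsewhere, and $\mu G=\sigma^2\mathcal P(c)/4$. Sum over the pairs.

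In top-$K$ CSBs, raise one item $j\notin a^*$ by $2g_j$, with weight $\sigma^2/(4g_j)$. Feasibility follows from (5). Each of the $d-K$ alternatives contributes at least $\sigma^2/4$.

In LBs with $d\ge2$, let $P$ project onto the orthogonal complement of $a^*$, which has dimension $d'\ge d-1$. Apply Kiefer–Wolfowitz in that space to $z_a=Pa/\sqrt{g(a)}$, $a\ne a^*$. For each $b$ in the support of $\nu$, add $2\sqrt{g(b)}\,V^{-1}z_b/d'$ to the linear parameter. This leaves the mean of $a^*$ unchanged and moves that of $a$ by
$$2\sqrt{g(a)g(b)}\;z_a^\top V^{-1}z_b/d'.$$
The shift is at most $2\sqrt{g(a)g(b)}$ in absolute value and equals $2g(b)$ at $b$, so $G_b\ge g(b)$. With $\mu_b=\sigma^2d'\nu_b/(4g(b))$,
$$\sum_b\mu_bh_b(a)\le g(a)\,\frac{z_a^\top V^{-1}z_a}{d'}\le g(a),\qquad\sum_b\mu_bG_b\ge\frac{\sigma^2d'}4.$$

(c) In GFBs, take a maximum independent set and make one member optimal, with mean $1/5$. Give the other members gap $1/(5\alpha(G))$ and all remaining arms gap $1/5$. Raise each suboptimal member as in the CB case. Among the members, each observes only itself, and any other arm observes at most $\alpha(G)$ of them. So (4) is feasible with value $\sigma^2(\alpha(G)-1)/4$.

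In CSBs, take $d/K$ disjoint actions of size $K$, with item means $1/5$ on one action and $0$ elsewhere. Raise all items of one suboptimal action by $2/5$, with weight $K/5$. This is feasible because $h\le1$, and each of the $d/K-1$ alternatives has harm $K/5$. ∎
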